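# The Complexity of Approximating the Capacity Region of Discrete Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the computation of the capacity region of a $K$-user discrete memoryless multiple-access channel without input costs, given as a table of $n$ transition probabilities. Time division attains a fraction $1/K$ of the region and can be computed in polynomial time. For fixed $K\ge2$, an algorithm is given that attains any constant fraction below one in time $n^{O(\log n)}$. Conversely, under the exponential time hypothesis, estimating the sum capacity within any constant ratio below $K$ requires time $n^{(\log n)^{1-o(1)}}$, even for deterministic channels. Under the gap version of the hypothesis, the exponent $\log n$ is optimal up to a constant factor. The algorithm rests on a bound, independent of the alphabet sizes, on the information that dependent inputs can convey.**

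***Index Terms*—Approximation algorithms, capacity region, computational complexity, input optimization, multiple-access channels, time division.**

## I. Introduction

In a multiple-access channel, $K$ senders with independent messages share one receiver. Ahlswede [1] and Liao [2] determined the achievable rates in the discrete memoryless case. A product input distribution $p=p_1\cdots p_K$ supports the polytope $\mathcal R(p)$ of nonnegative rate vectors with

$$\sum_{i\in A}R_i\le I_A(p):=I(X_A;Y\mid X_{A^c}),\qquad A\subseteq\{1,\dots,K\}.\tag{1}$$

The capacity region $\mathcal C$ is the convex hull of these polytopes. To evaluate it, one must search the product distributions, which do not form a convex set.

Yu, Rhee, Boyd, and Cioffi [3] start from this difficulty and resolve it for the sum capacity of the power-constrained Gaussian vector channel. There the problem is convex in the input covariances, and a sequence of single-user water-fillings converges to the optimum. The present paper asks how well the input optimization can be solved for an arbitrary discrete channel.

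With one sender, the algorithm of Arimoto [4] and Blahut [5] gives the capacity. Iterative methods and convex relaxations for several senders appear in [6] and [7], but a stationary point need not be a global optimum [8]. Leditzky, Alhejji, Levin, and Smith [9] proved that computing the region is NP-hard when the permitted error is inverse polynomial in the alphabet size. This does not exclude a fast algorithm accurate to one bit or to one percent. Seshadri, Leditzky, Siddhu, and Smith [10] report a quasi-polynomial algorithm for the two-user sum capacity at fixed additive precision. Fawzi and Fermé [11] give conditional hardness of approximation for a different quantity, the success probability of a one-shot code. The elementary baseline is time division, which loses at most a factor $K$ (see, e.g., [12]).

The main result is that time division marks the limit of polynomial-time approximation, and that every better constant ratio has essentially the same complexity. For a channel without input costs, a table of size $n$, and fixed $K\ge2$, the bounds for the sum capacity are as follows. The lower bounds assume the exponential time hypothesis.

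| Accuracy | Upper bound | Lower bound |
|---|---|---|
| Constant ratio above $K$ | polynomial (time division) | |
| Constant ratio in $(1,K)$ | $n^{O(\log n)}$ | $n^{(\log n)^{1-o(1)}}$ |
| Constant number of nats | $n^{(\log n)^{3+o(1)}}$ | $n^{(\log n)^{2-o(1)}}$ |

The algorithm approximates the entire region and produces the input distributions. It remains quasi-polynomial when $K$ grows. The lower bound in the second row applies even to distinguishing two extreme cases. In one, all users can signal simultaneously at nearly their single-user capacities. In the other, no code does appreciably better than time division.

Section II fixes the model. Section III shows that a suboptimal input distribution can always be detected by a bounded test on a single user. Section IV turns this test into an algorithm. Section V proves the lower bounds, and Section VI lists what remains open.

Several ideas are borrowed. Quasi-polynomial search by guessing logarithmically many symbols is familiar from games [13], [14], and the relative entropy argument in Section IV is standard for multiplicative updates (see, e.g., [15]). Channels that test the consistency of their inputs appear in [9]. The reduction uses the birthday repetition of [14], counting of complete bipartite subgraphs as in Manurangsi [16], and subsampling as in [17], made explicit with Zuckerman's extractors [18]. The new information-theoretic ingredients are Lemmas 2 and 3, which give both the relative error guarantee and the optimal exponent.

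## II. Problem Formulation

The input alphabets $\mathcal X_i$ are finite with $|\mathcal X_i|\ge2$, and $\mathcal X=\prod_i\mathcal X_i$. An input $x\in\mathcal X$ produces the distribution $W_x$ on a finite alphabet $\mathcal Y$. The channel is given as a table of $n=|\mathcal X||\mathcal Y|$ rational numbers. Running times omit a factor polynomial in their bit length. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $x_{-i}$ denotes the inputs of the users other than $i$.

The single-user capacities are

$$C_i=\max_{x_{-i}}\ \max_{p_i}\ I(X_i;Y\mid X_{-i}=x_{-i}).$$

Each is the largest of at most $n$ concave maximization problems, so it can be computed to any prescribed number of digits in polynomial time. Write $S_A=\sum_{i\in A}C_i$ and $S=\sum_{i=1}^KC_i$.

The time-division region $\mathcal T$ is the convex hull of the origin and the points $C_ie_i$. Since every achievable rate vector has $R_i\le C_i$,

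$$\mathcal T\subseteq\mathcal C\subseteq K\mathcal T.\tag{2}$$

The polytope $\mathcal R(p)$ is a polymatroid. Hence, for weights $0=\mu_0\le\mu_1\le\dots\le\mu_K$ (see, e.g., [19]),

$$\max_{R\in\mathcal R(p)}\sum_i\mu_iR_i=\sum_{j=1}^K(\mu_j-\mu_{j-1})\,I_{\{j,\dots,K\}}(p).\tag{3}$$

Let $C_\mu$ be the maximum of (3) over product distributions. Unit weights give the sum capacity $C_{\rm sum}$. An algorithm *approximates $C_{\rm sum}$ within ratio $\theta$* if it returns a number between $C_{\rm sum}/\theta$ and $C_{\rm sum}$.

## III. A Test for Suboptimality

For every input distribution and every distribution $r$ on $\mathcal Y$,

$$I(X;Y)\le \mathbf E\,D(W_X\|r),\tag{4}$$

with equality when $r$ is the output distribution. The divergences in (4) can be far larger than the capacity. This section shows that, for independent inputs, they can be clipped at a multiple of $S$ with little loss. Lemmas 1–3 hold for every $K\ge1$.

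### A. Dependent Inputs

The first lemma says that a channel with small single-user capacities strongly contracts information. The link between contraction and Hellinger diameter is known [20]. A proof is included for completeness.

*Lemma 1:* Let $\eta=\min\{1,4KS\}$. For every Markov chain $V\to X\to Y$, where the components of $X$ may be dependent,

$$I(V;Y)\le\eta\,I(V;X).$$

*Proof:* Fix $i$ and $x_{-i}$. The capacity-achieving output distribution $Q$ of the resulting single-user channel satisfies $D(W_x\|Q)\le C_i$ for every $x_i$. Since $\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)$, changing $x_i$ moves the vector $\sqrt{W_x}$ by at most $2\sqrt{C_i}$. Thus, for all $x,x'$,

$$\big\|\sqrt{W_x}-\sqrt{W_{x'}}\big\|_2^2\le4\Big(\sum_i\sqrt{C_i}\Big)^2\le4KS.$$

It follows that $\langle\sqrt{W_x},\sqrt{W_{x'}}\rangle^2\ge1-\eta$.

Let $X$ have a distribution $\pi$ of full support, and let $r$ be the output distribution. For any real function $f$,

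$$\mathbf E\operatorname{Var}(f(X)\mid Y)=\frac12\sum_{x,x'}\pi(x)\pi(x')\big(f(x)-f(x')\big)^2\sum_{y:\,r(y)>0}\frac{W_x(y)W_{x'}(y)}{r(y)}.$$

By the Cauchy–Schwarz inequality, the inner sum is at least $1-\eta$. Therefore

$$\operatorname{Var}\big(\mathbf E[f(X)\mid Y]\big)\le\eta\operatorname{Var}f(X).$$

If $f$ has mean zero, then $\operatorname{Var}\mathbf E[f(X)\mid Y]$ and $\operatorname{Var}f(X)$ are the second derivatives of $-H(Y)$ and $-H(X)$ at $\pi$ in the direction $\pi f$. So $\eta H(X)-H(Y)$ is concave in $\pi$, and by continuity it is concave on the whole simplex. Jensen's inequality, applied to the conditional laws of $X$ given $V$, proves the claim. □

The next lemma bounds the information conveyed by dependent inputs. Both terms are proportional to $S$, which is needed for a relative error guarantee on very noisy channels.

*Lemma 2:* If $X$ has any distribution $\pi$ on $\mathcal X$, and $q$ is any product distribution with $D(\pi\|q)<\infty$, then

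$$I(X;Y)\le3S+8K(K-1)S\,D(\pi\|q).$$

*Proof:* If $S=0$, apply Lemma 1 with $V=X$. Otherwise, send the same input $t=\lceil1/\eta\rceil$ times, and let $Y^t=(Y_1,\dots,Y_t)$ be the outputs. For each $k\le t$, the chain $Y^{k-1}\to X\to Y_k$ and Lemma 1 give

$$I(X;Y)=I(Y^{k-1};Y_k)+I(X;Y_k\mid Y^{k-1})\le\eta I(X;Y^t)+I(X;Y_k\mid Y^{k-1}).$$

Averaging over $k$ yields

$$I(X;Y)\le(\eta+1/t)\,I(X;Y^t).\tag{5}$$

Next, by the chain rule,

$$I(X;Y^t)=\sum_iI(X_i;Y^t\mid X_{<i})\le\sum_i\Big[I(X_i;X_{>i}\mid X_{<i})+I(X_i;Y^t\mid X_{-i})\Big].$$

The first term in brackets vanishes for $i=K$. For the other $i$, it is at most $I(X_i;X_{-i})\le D(\pi\|q)$. The second term is at most $tC_i$. Hence

$$I(X;Y^t)\le tS+(K-1)D(\pi\|q).\tag{6}$$

Combine (5) and (6), using $\eta t+1\le3$ and $\eta+1/t\le2\eta\le8KS$. □

### B. Clipped Divergences

*Lemma 3:* Let $X$ have a product distribution $q$. For every distribution $r$ on $\mathcal Y$, every $M\ge8K^2S$, and every $\lambda>0$,

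$$\mathbf E\min\{D(W_X\|r),\lambda M\}\ge I(X;Y)-Me^{-\lambda}.$$

*Proof:* Let $V$ be the indicator of the event $D(W_X\|r)>\lambda M$, and let $\gamma$ be its probability. If $\gamma=0$, the claim follows from (4). Otherwise, write

$$I(X;Y)=I(V;Y)+\gamma I(X;Y\mid V=1)+(1-\gamma)I(X;Y\mid V=0).$$

By Lemma 1, the first term is at most $\eta H(V)\le4KS\gamma\log(e/\gamma)$. The law of $X$ given $V=1$ has divergence $\log(1/\gamma)$ from $q$. By Lemma 2, the second term is therefore at most

$$\gamma S\big[3+8K(K-1)\log(1/\gamma)\big].$$

These two bounds sum to at most

$$M\gamma\log(e/\gamma)\le M\lambda\gamma+Me^{-\lambda}.$$

By (4), the third term is at most $\mathbf E[(1-V)D(W_X\|r)]$. Adding $M\lambda\gamma$ to this expectation gives exactly the clipped expectation in the statement. □

Now fix $0<\alpha<1$ and set

$$\lambda=\log\frac2\alpha,\qquad\tau=\frac{\alpha}{2K\lambda},\qquad M_A=8K^2S_A.\tag{7}$$

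Let $p$ be a product distribution of full support. Let $r_A^p(\cdot\mid x_{A^c})$ be the output distribution when the users in $A$ follow $p$ and the others send $x_{A^c}$. For $S_A>0$, define the *score*

$$g_A^p(x)=\min\left\{1,\ \frac{D\big(W_x\,\|\,r_A^p(\cdot\mid x_{A^c})\big)}{\lambda M_A}\right\}.\tag{8}$$

A *pilot* for user $i$ is a fixed tuple $z$ of input symbols for all the other users.

*Theorem 1:* Let $q$ be any product distribution. If $I_A(p)<I_A(q)-\alpha M_A$ for some set $A$, then $S_A>0$, and there are a user $i$ and a pilot $z$ such that

$$\sum_{x_i}\big(q_i(x_i)-p_i(x_i)\big)\,g_A^p(x_i,z)>\tau.\tag{9}$$

*Proof:* Fixing $x_{A^c}$ gives a channel with $|A|$ users, whose single-user capacities sum to at most $S_A$. If $S_A=0$, then $I_A(q)=0$ by Lemma 1, contrary to the hypothesis.

Apply Lemma 3 to each of these channels, with $M=M_A$ and $r=r_A^p(\cdot\mid x_{A^c})$. Averaging over $x_{A^c}$ under $q$ gives

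$$\lambda M_A\,\mathbf E_q\,g_A^p\ge I_A(q)-\alpha M_A/2.$$

The equality case of (4) gives $\lambda M_A\,\mathbf E_p\,g_A^p\le I_A(p)$. Therefore

$$\mathbf E_q\,g_A^p-\mathbf E_p\,g_A^p>\frac\alpha{2\lambda}=K\tau.$$

Replace the factors of $p$ by those of $q$, one at a time. For some $i$, the replacement of $p_i$ by $q_i$ raises the expectation by more than $\tau$. That increase is an average over $z$ of the left side of (9), so some $z$ satisfies (9). □

The score depends only on $p$. The unknown distribution $q$ determines which triple $(A,i,z)$ is useful, but there are only polynomially many triples, and all of them can be tried.

## IV. Iterative Search Over Pilots

### A. Algorithm

Each step below is a damped update of Blahut–Arimoto type for one user, while the other users send a pilot. Given $0<\varepsilon<1$, use (7) with

$$\alpha=\frac{\varepsilon}{8K^3},\qquad T=\left\lceil\frac{\log|\mathcal X|}{2\tau^2}\right\rceil.$$

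*Algorithm 1:* Search over pilots

1. Let $\mathcal L_0$ contain only the uniform distribution on $\mathcal X$.
2. For $k=1,\dots,T$, form $\mathcal L_k$ as follows. For every $p\in\mathcal L_{k-1}$, every $A$ with $S_A>0$, every user $i$, and every pilot $z$, include the product distribution obtained from $p$ by replacing $p_i$ with
$$p_i'(x_i)\ \propto\ p_i(x_i)\exp\big(4\tau\,g_A^p(x_i,z)\big).\tag{10}$$
3. Return $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_T$.

*Theorem 2:* Let $K\ge2$. For every product distribution $q$, there is a $p\in\mathcal L$ with

$$I_A(p)\ge I_A(q)-\frac\varepsilon KS_A\qquad\text{for all }A.\tag{11}$$

Consequently,

$$(1-\varepsilon)\,\mathcal C\ \subseteq\ \operatorname{conv}\bigcup_{p\in\mathcal L}\mathcal R(p)\ \subseteq\ \mathcal C.\tag{12}$$

A list with these properties can be computed deterministically in time

$$n^{O\left(K^8\varepsilon^{-2}\log^2(K/\varepsilon)\,\log n\right)}.\tag{13}$$

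*Proof:* Fix $q$ and follow a path from the uniform distribution. Note that $\alpha M_A=\varepsilon S_A/K$. So whenever the current $p$ violates (11), Theorem 1 supplies a triple satisfying (9). Apply the corresponding update, and write $g=g_A^p(\cdot,z)$. Since $0\le g\le1$, Hoeffding's lemma gives

$$\begin{aligned}D(q_i\|p_i')-D(q_i\|p_i)&=\log\mathbf E_{p_i}e^{4\tau g}-4\tau\,\mathbf E_{q_i}g\\&\le2\tau^2-4\tau\big(\mathbf E_{q_i}g-\mathbf E_{p_i}g\big)<-2\tau^2.\end{aligned}\tag{14}$$

The quantity $D(q\|p)=\sum_iD(q_i\|p_i)$ is initially at most $\log|\mathcal X|$ and is never negative. The path therefore reaches a distribution satisfying (11) in fewer than $T$ steps.

To prove (12), take nonnegative weights $\mu$, number the users in order of increasing weight, and let $q$ attain $C_\mu$. By (3) and (11), some $p\in\mathcal L$ falls short of $C_\mu$ by at most

$$\frac\varepsilon K\sum_j(\mu_j-\mu_{j-1})S_{\{j,\dots,K\}}=\frac\varepsilon K\sum_i\mu_iC_i\le\varepsilon\max_i\mu_iC_i\le\varepsilon C_\mu.$$

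The sets in (12) are compact, convex, and closed under decreasing a coordinate within the nonnegative orthant. Comparison in all nonnegative directions thus proves the inclusion.

Each distribution has at most $2^KK|\mathcal X|\le|\mathcal X|^3$ successors, and $\tau=\varepsilon/(16K^4\lambda)$. So $|\mathcal L|\le(T+1)|\mathcal X|^{3T}$, which is of the form (13).

It remains to account for finite precision. By Pinsker's inequality, a nonzero $C_i$ is at least inverse exponential in the bit length of the channel. Convex programming therefore finds numbers $\hat C_i\in[C_i,2C_i]$ in polynomial time. Lemma 3 allows these to replace $C_i$ in (7), and halving $\varepsilon$ restores (11).

Compute the scores in $[0,1]$ to accuracy $\tau/8$, and store each $p_i$ through the sum of the rounded scores that produced it. The decrease in (14) still exceeds $\tau^2$, so doubling $T$ suffices. All probabilities remain at least $e^{-4\tau T}/|\mathcal X_i|$, so polynomially many digits are enough. □

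### B. Running Time

For fixed $K$ and $\varepsilon$, the bound (13) is $n^{O(\log n)}$. Since $K\le\log_2n$, it is quasi-polynomial for any number of users. In particular, approximation within a constant ratio above one is not NP-hard unless NP has quasi-polynomial algorithms.

Because $C_{\rm sum}\le\log n$, taking $\varepsilon$ proportional to $1/\log n$ gives any fixed additive accuracy. For fixed $K$, the time is then $n^{O((\log n)^3(\log\log n)^2)}$.

## V. Lower Bounds

Call a 3-CNF formula with $s$ clauses *$\beta$-far* if every assignment violates at least $\beta s$ of them. The gap problem is to distinguish satisfiable formulas from $\beta$-far ones. By repeating clauses and halving $\beta$, one may assume that $s$ is a power of two. All algorithms in this section are deterministic.

The exponential time hypothesis (ETH) states that 3-SAT has no algorithm subexponential in the number of variables. Together with the sparsification lemma [21] and Dinur's quasi-linear PCP theorem [22], it implies that there are constants $\beta,c_0>0$ for which the gap problem cannot be solved in time $2^{s/(\log s)^{c_0}}$. The stronger hypothesis Gap-ETH [23], [24] states that, for some $\beta>0$, it cannot be solved in time $2^{o(s)}$.

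The following reduction is unconditional.

*Theorem 3:* Fix $K\ge2$, $\beta,\varepsilon\in(0,1)$, and $\Delta>0$. Let $s$ be a sufficiently large power of two. A formula with $s$ clauses can be converted in time $2^{O(b)}$ into a deterministic $K$-user channel of size $n=2^{\Theta(b)}$ with the following properties, where $N=2^b$.

Every user has $\log N\le C_i\le\log(N+2)$. If the formula is satisfiable, then $\mathcal C\supseteq[0,\log N]^K$. The parameter $b$ can be chosen in either of two ways:

(a) $b=\Theta(s^{1/2})$, and $C_{\rm sum}\le(1+\varepsilon)\log N$ if the formula is $\beta$-far;

(b) $b=\Theta(s^{1/3})$, and $C_{\rm sum}\le K\log N-\Delta$ if the formula is $\beta$-far.

In case (a), a $\beta$-far formula gives $\mathcal C\subseteq(1+\varepsilon)\mathcal T$. The two kinds of channel thus lie at opposite ends of (2).

### A. Construction of the Channel

Zuckerman's theorem [18] is used in the following form. For constants $\delta,\xi\in(0,1)$ and all large $b$, there is a polynomial-time map

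$$E:\{0,1\}^b\times\{1,\dots,d\}\to\{0,1\}^m,\qquad d=O(b),\quad m\ge\delta b/2,$$

such that $E(U,J)$ is within total variation distance $\xi$ of uniform whenever $U$ is uniform on at least $2^{\delta b}$ strings and $J$ is independent and uniform.

Take $\xi=\beta/3$. The constant $\delta$ is chosen later. For large $s$ one has $m\ge\log_2s$, so the first $\log_2s$ output bits name a clause. Call the $N$ strings $u\in\{0,1\}^b$ *labels*, and say that $u$ *covers* the clauses named by $E(u,1),\dots,E(u,d)$. Then

$$\text{any set of at least $N^\delta$ labels covers all but at most $\beta s/3$ clauses.}\tag{15}$$

All users have the same input alphabet. It contains an *idle* symbol and all *active* symbols $(u,a)$, where $u$ is a label and $a$ assigns values to the variables in the clauses covered by $u$. Two active symbols are *compatible* if each satisfies all the clauses it covers and the two agree on their common variables.

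If every pair of active users sends compatible symbols, the output is the list of the $K$ labels, with a blank for each idle user. Otherwise the output is an erasure $\bot$. The assignments are not part of the output.

Each input alphabet has at most $N2^{3d}+1$ symbols, and there are $(N+1)^K+1$ outputs. This gives the stated size and construction time. A user whose partners are idle can convey any label. With any fixed symbols from its partners, it can produce at most $N+2$ outputs. This gives the bounds on $C_i$.

If the formula is satisfiable, let each user choose a uniform label and attach the restriction of one fixed satisfying assignment. The output then reveals $K$ independent uniform labels. So $I_A=|A|\log N$ for every $A$, and $\mathcal C$ contains the cube.

### B. Sum Capacity for a Far Formula

Fix a distribution for an input symbol. Call a label *light* if it has probability at most $N^{-2\delta}$, and call a symbol light if it is active with a light label. A user needs light labels to convey much information. The next lemma limits how often two users can send them without an erasure.

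*Lemma 4:* Suppose that the formula is $\beta$-far and $2\le\delta b\le s$. Let $X$ and $X'$ be independent input symbols, with lightness defined by their respective distributions. The probability $\rho$ that both are light and that they are compatible satisfies

$$\rho\le\rho_0:=2^{-\delta^2b^2/(6s)}.$$

*Proof:* Take independent copies $X_1',\dots,X_t'$ of $X'$. Let $\mathcal E$ be the event that $X$ and all the copies are light, and that $X$ is compatible with every copy. Conditioning on $X$ and applying Jensen's inequality gives $\Pr(\mathcal E)\ge\rho^t$. Let $Z$ be the set of clauses covered by none of the copies.

First consider the case $|Z|>\beta s/3$. By (15), a fixed set of more than $\beta s/3$ clauses is avoided by fewer than $N^\delta$ labels. A given copy is light and avoids that set with probability at most $N^{-\delta}$. A union bound over sets of clauses gives

$$\Pr(\mathcal E,\ |Z|>\beta s/3)\le2^sN^{-\delta t}.$$

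Now fix active values of the copies with $|Z|\le\beta s/3$. Let $\mathcal F$ be the family of active symbols compatible with all of them. Suppose that $\mathcal F$ contains at least $N^\delta$ distinct labels. By (15), all but $2\beta s/3$ clauses are covered both by a member of $\mathcal F$ and by a copy.

A variable in such a clause is assigned by at least one symbol from each of the two families. Every member of one family agrees with every member of the other, so all symbols in the two families that assign this variable give it the same value. These values satisfy every doubly covered clause, which contradicts $\beta$-farness.

Hence $\mathcal F$ contains fewer than $N^\delta$ labels, and $X$ is a light member of $\mathcal F$ with probability at most $N^{-\delta}$. Combining the two cases,

$$\rho^t\le N^{-\delta}+2^sN^{-\delta t}.$$

Choose $t=\lceil s/(\delta b)\rceil+1\le3s/(\delta b)$. Then $\rho^t\le2^{1-\delta b}\le2^{-\delta b/2}$, which proves the lemma. □

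*Proof of Theorem 3:* Only (a) and (b) remain. Fix any product input distribution. The channel is deterministic, so $I(X;Y)=H(Y)$. Let $L$ be the number of users whose symbols are light.

To describe $Y$, first state either that it is an erasure or which users have light labels. There are at most $2^{K+1}$ possibilities. If there is no erasure, the entry of a light user has at most $N$ values, and the entry of any other user has at most $N^{2\delta}+1\le2N^{2\delta}$ values. Therefore

$$H(Y)\le(2K+1)\log2+\log N\cdot\mathbf E\Big[\mathbf 1_{\{Y\ne\bot\}}\big(L+2\delta(K-L)\big)\Big].\tag{16}$$

For (a), take $\delta=\varepsilon/(6K)$ and $b=\lceil\Lambda\sqrt s\,\rceil$. By Lemma 4 and a union bound over pairs of users,

$$\Pr(Y\ne\bot,\ L\ge2)\le K^2\rho_0.$$

The expectation in (16) is thus at most $1+2\delta K+K^3\rho_0$. Choose the constant $\Lambda$ so that $K^32^{-\delta^2\Lambda^2/6}\le\varepsilon/3$. For large $s$, the first term in (16) is at most $(\varepsilon/3)\log N$. Hence $H(Y)\le(1+\varepsilon)\log N$.

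For (b), take $\delta=1/4$ and $b=\lceil\Lambda s^{1/3}\rceil$. The random variable inside the expectation in (16) equals $K$ when $Y\ne\bot$ and $L=K$. This event has probability at most $\rho_0$. Otherwise the variable is at most $K-\frac12$.

For large $s$, the number $x=b^2/(96s)$ is at most one, so $1-\rho_0=1-2^{-x}\ge x/2$. It follows that

$$H(Y)\le K\log N+(2K+1)\log2-\frac{b^3}{384\,s}\log2.$$

Since $b^3/s\ge\Lambda^3$, a sufficiently large constant $\Lambda$ gives (b). □

### C. Consequences

*Theorem 4:* Fix $K\ge2$, a ratio $1\le\theta<K$, and an additive error $a>0$. The following statements hold even for deterministic channels.

1. Under ETH, there is a constant $c$ such that $C_{\rm sum}$ cannot be approximated within ratio $\theta$ in time $n^{(\log n)/(\log\log n)^c}$, or within $a$ nats in time $n^{(\log n)^2/(\log\log n)^c}$.
2. Under Gap-ETH, these tasks cannot be performed in time $n^{o(\log n)}$ and $n^{o((\log n)^2)}$, respectively.

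*Proof:* For the first task, apply Theorem 3(a) with $1+\varepsilon<K/\theta$. An estimate within ratio $\theta$ then solves the gap problem, and $(\log n)^2=\Theta(s)$. For the second task, apply Theorem 3(b) with $\Delta=3a$. An estimate within $a$ nats solves the gap problem, and $(\log n)^3=\Theta(s)$.

With $c=c_0+1$, either running time in statement 1 becomes $2^{O(s/(\log s)^{c_0+1})}$. Either running time in statement 2 becomes $2^{o(s)}$. The construction takes time at most $2^{O(\sqrt s)}$, so the respective hypothesis is contradicted. □

The factor $K$ reflects interactions that additive channels do not have. Suppose that $Y=Z+\sum_iX_i$ in a finite abelian group, with independent noise $Z$ and each input restricted to a given subset. The entropy of a sum of independent variables is monotone and submodular in the set of summands [25]. Let each user in turn maximize its rate while treating the earlier users as noise, as in the first iteration of the algorithm of [3]. This is the locally greedy algorithm of [26], so it attains half the sum capacity. Under ETH, Theorem 4 excludes any such polynomial-time guarantee for general channels with three or more users.

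## VI. Conclusion

For a fixed number of users, the capacity region of a discrete memoryless multiple-access channel without input costs can be approximated within any constant ratio above one in time $n^{O(\log n)}$. Under ETH, nearly this much time is needed to improve on the ratio of time division by any constant. Under Gap-ETH, the exponent is optimal up to a constant factor.

Several questions remain open. For an error of one nat, the exponent of $n$ is located only between about $(\log n)^2$ and $(\log n)^3$. The dependence of (13) on $K$ and $\varepsilon$ has not been optimized, and Algorithm 1 is not proposed as a practical method. Finally, the lower bounds do not cover the Gaussian vector channel with finite constellations, and the best ratio attainable there in polynomial time is not determined here.
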